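# Exact Characterization of Causal Models with Latent Confounders and Selection from Quality-Controlled Interventional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional causal discovery under latent confounding and selection is usually studied through conditional independence, because the full set of distributions a graph can generate is hard to describe. We describe this set exactly when samples must pass a quality-control window, as in gene perturbation screens. For every graph and every collection of hard and soft interventions, the compatible positive distributions form an explicit log-linear family. The result allows arbitrary latent confounders and any mixture of pre-treatment selection, post-treatment selection and biological constraints. No other equality or inequality constraint exists. It follows that distributional equivalence of graphs is decidable in polynomial time, and that fitting a graph is a convex problem with no latent parameters. In this setting we also answer two questions raised by Luo et al. (2025a). We determine which direct causal links and direct selections single-target interventions can detect, including along Type II inducing paths. We also determine which designs of hard interventions always tell biological constraints apart from other selection.

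## 1 Introduction

In a gene perturbation screen, a cell enters the dataset only if its expression counts pass quality control (QC). Luo et al. (2025a) showed that such post-treatment selection can imitate a causal response, and proposed an equivalence class and an algorithm based on conditional independence (CI). They left two questions open. Can direct links be identified along inducing paths that contain only Type II inducing nodes? Can biological constraints, which act both before and after an intervention, be separated from post-treatment selection?

Both are cases of a more basic question: *which graphs can be distinguished by the experiments actually performed, using every feature of the data?* CI-based characterizations (Kocaoglu et al., 2019; Dai et al., 2025; Hou et al., 2026) do not settle it, since latent variables also impose Verma constraints and inequalities. Carey et al. (2025) give a complete answer for an experimenter who can record the natural value of every variable and then overwrite it. To our knowledge, none is known for an arbitrary given design.

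In this paper, we show that QC makes the question exactly solvable. Once units can be discarded, the factors of the interventional distributions can be prescribed independently of one another, even when they share mechanisms and latent confounders.

**Contributions.** First, we prove that the model of every graph under every design is exactly log-linear (Theorem 1). Second, we give a polynomial-time criterion for inclusion and equivalence of these models (Theorem 2). Third, we use it to answer the two questions above (Theorems 3 and 4). Fourth, we obtain a learning procedure that is sound and complete for distributional equivalence (Theorem 5). Proofs are in Appendix A and related work is in Appendix B.

## 2 Preliminaries and motivation

We first specify the model (§2.1) and then show what CI misses (§2.2).

### 2.1 Causal model with latent confounders and three kinds of selection

Let $\mathcal G$ be a DAG on observed variables $V=[n]$, latent confounders, which have no parents, and selection variables $S$, which have no children. Selection variables may have latent parents. We write $\mathrm{pa}$, $\mathrm{an}$ and $\mathrm{de}$ for *observed* parents, ancestors and descendants, with $I\subseteq\mathrm{de}(I)$.

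Each $v\in V\cup S$ has a private noise $\epsilon_v$. The noises and latent confounders are called *sources*. They are mutually independent, have arbitrary state spaces, and are collected in $U$. Let $\lambda(v)$ consist of $\epsilon_v$ and the latent parents of $v$. The pre-treatment state $X^*$ solves
$$X_j^*=f_j(X^*_{\mathrm{pa}(j)},U_{\lambda(j)})\in\mathbb N .$$
Continuous variables are treated in Proposition 1.

A *design* is a finite set $\mathcal E$ of *arms*. An arm assigns to each $j\in V$ one *mechanism*: the original $f_j$, a *soft* replacement with the same arguments, or a *hard* replacement that reads only a fresh noise of its own. A replacement may be reused in several arms. The assignment is known, but all functions and noise laws are unknown. The targets $I_e$ of arm $e$ are the variables whose mechanisms are replaced, and $X^e$ is the resulting state.

Each $s\in S$ has a binary test $f_s(x_{\mathrm{pa}(s)},U_{\lambda(s)})$ and one of three types:

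- *post-treatment selection* tests $X^e$;
- *pre-treatment selection* tests $X^*$ (Dai et al., 2025);
- a *biological constraint* tests both, with the same function and noise.

The last is our formalization of the persistent constraints described by Luo et al. (2025a,b).

Finally, QC imposes a known finite *window* $\Omega\subset\mathbb N^V$, for example through bounds on the total count. A unit is retained if it passes all tests and $X^e\in\Omega$. The data are
$$p_e(x)=P(X^e=x\mid\text{retained in arm }e).$$

**Definition 1 (Model and equivalence).** $\mathcal M(\mathcal G)$ is the set of all families $(p_e)_{e\in\mathcal E}$ that arise in this way and are positive on $\Omega$. Two graphs on $V$ are *equivalent* if their models coincide. They may have different latent and selection variables.

### 2.2 Limitations of conditional independence

Suppose $X_1$ and $X_2$ share a latent confounder and a post-treatment selection variable with acceptance probability $w$. Given selection, the augmented DAG has no d-separation among the observed variables and intervention indicators. Yet hard interventions with laws $q_1,q_2$ give
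$$p_1\propto q_1(x_1)P(x_2)\,w(x),\qquad p_2\propto P(x_1)q_2(x_2)\,w(x).$$
The two arms therefore have the same odds ratios. An edge $X_1\to X_2$ can break this equality, although it changes no d-separation. Our aim is to find all such constraints and to prove that there are no others.

## 3 New formulation: quality control makes the model log-linear

We decompose each arm into clusters (§3.1), characterize the model (§3.2), and derive criteria for equivalence (§3.3).

### 3.1 Modeling an arm by its clusters

**Definition 2 (Factors and clusters).** The set $F_e$ of *factors* of arm $e$ is given by the following table, in which $Z=\mathrm{an}(s)\cap\mathrm{de}(I_e)$.

| Factor $m$ | Scope $\sigma(m)$ | Sources $\lambda(m)$ |
|---|---|---|
| mechanism assigned to $j$, if original or soft | $\{j\}\cup\mathrm{pa}(j)$ | $\lambda(j)$ |
| mechanism assigned to $j$, if hard | $\{j\}$ | its fresh noise |
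| $s$, for $s$ post-treatment or a biological constraint | $\mathrm{pa}(s)$ | $\lambda(s)$ |
| $(s,Z)$, for $s$ pre-treatment, or a biological constraint with $Z\ne\varnothing$ | $(\mathrm{pa}(s)\cup\mathrm{pa}(Z))\setminus Z$ | $\lambda(s)\cup\bigcup_{j\in Z}\lambda(j)$ |

Two factors are adjacent if they share a source. The connected components of $F_e$ are the *clusters* of arm $e$, and form the set $\mathcal K_e$. The scope $\sigma(K)$ of a cluster is the union of the scopes of its factors. We put $\mathcal K=\bigcup_e\mathcal K_e$, where clusters consisting of the same factors are identified.

### 3.2 Characterizing the compatible distributions

**Theorem 1 (Exact characterization).** *For every graph, design and window, a positive family $(p_e)$ belongs to $\mathcal M(\mathcal G)$ if and only if there are real functions $(g_K)_{K\in\mathcal K}$ such that*
$$p_e(x)\ \propto\ \exp\sum_{K\in\mathcal K_e}g_K(x_{\sigma(K)})\qquad(x\in\Omega,\ e\in\mathcal E).\tag{1}$$

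We call the $g_K$ *potentials*. Fix $x^0\in\Omega$ and set $\theta_e(x)=\log p_e(x)-\log p_e(x^0)$. The arrays $\theta$ obtained from (1) form a linear space $\mathcal L(\mathcal G)$.

Necessity of (1) is a version of the c-component factorization of Tian and Pearl (2002). The content of the theorem is sufficiency: one causal model realizes arbitrary potentials in all arms at once.

**Example.** Take $X_1\to X_2$ with a latent confounder. Without a window, intervening on $X_2$ preserves the law of $X_1$, and $P(x_1,x_2)\le P(x_2\mid do(x_1))$. With a window, both restrictions disappear. The control table and the table under a hard intervention on $X_1$ are arbitrary. The table under a hard intervention on $X_2$ is an arbitrary product restricted to $\Omega$.

**Remark 1.** The proof also allows a different window in each arm. This covers atomic interventions, which amount to a hard mechanism together with the window $x_j=a$. Moreover, an analyst can always impose a window after collecting the data. Hence the constraints (1), and every distinction between graphs derived from them, remain valid without QC.

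**Proposition 1 (How much does the result depend on the setting?).**

1. *Mild QC. For every $\eta<1$, the causal models that retain more than a fraction $\eta$ of units in every arm realize a set with nonempty interior in $\mathcal L(\mathcal G)$. Thus high retention implies no further polynomial equality constraint.*
2. *No separate QC step. Suppose $\Omega$ is a product set and all selection is post-treatment. Suppose that in each arm, every variable that is not a hard target has a directed path to $S$ avoiding the hard targets. Then every family (1) is realized with the selection variables alone enforcing the window.*
3. *Continuous variables. Suppose the variables are real, the mechanisms have conditional densities, $\Omega$ is a compact box, and all selection is post-treatment. Then every compatible family of positive densities satisfies (1) almost everywhere, and every family (1) with $C^\infty$ potentials is compatible.*

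### 3.3 Distributional equivalence

From now on we assume that $\Omega$ contains a cube $\prod_j\{x_j^0,x_j^1\}$ with $x_j^0\ne x_j^1$.

**Definition 3 (Signature).** Let $u_K\in\{0,1\}^{\mathcal E}$ indicate the arms in which $K$ is a cluster. The *signature* of $\mathcal G$ is the collection of subspaces
$$T_A(\mathcal G)=\mathrm{span}\{u_K: A\subseteq\sigma(K)\}\subseteq\mathbb R^{\mathcal E},\qquad\varnothing\ne A\subseteq V.$$

The signature describes how each interaction may vary across arms. Writing $\theta(x)=(\theta_e(x))_e$, the *$A$-interaction* is
$$\Delta_A\theta(x)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\theta(x_B,x^0_{V\setminus B}).$$
For $|A|=2$, it lists a conditional log odds ratio in every arm.

**Lemma 1 (What are all the constraints of a graph?).** *If $\Omega$ is a product set, a positive family lies in $\mathcal M(\mathcal G)$ if and only if $\Delta_A\theta(x)\in T_A(\mathcal G)$ for all $x\in\Omega$ and all $A\neq\varnothing$.*

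**Theorem 2 (Criterion for equivalence).** *The following are equivalent:*

1. *$\mathcal M(\mathcal G)\subseteq\mathcal M(\mathcal G')$;*
2. *$T_A(\mathcal G)\subseteq T_A(\mathcal G')$ for all $A\ne\varnothing$;*
3. *$u_K\in T_{\sigma(K)}(\mathcal G')$ for every cluster $K$ of $\mathcal G$ with nonempty scope.*

*In particular, two graphs are equivalent exactly when their signatures agree. Inclusion and equivalence are decidable in time polynomial in the sizes of the graphs and the design.*

Write $\mathbf 1$ for the all-ones vector and $\mathbf 1_e$ for the indicator of arm $e$. The signature also decides whether an unperformed experiment, such as a double perturbation, can be predicted.

**Corollary 1 (When is a new arm predictable?).** *Let $\Omega$ be a product set and $\star\in\mathcal E$. Given $\mathcal G$, the other arms determine $p_\star$ if and only if $\mathbf 1_\star\notin T_{\{j\}}$ for every $j$. If $\mathbf 1_\star\in T_{\{j\}}$, then any compatible data from the other arms allow every positive marginal of $X_j$ in arm $\star$.*

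#### 3.3.1 Graphical criteria for single-target interventions

Here, as in Luo et al. (2025a), all selection is post-treatment and has only observed parents. The design has a control arm $0$ and one arm $k$, hard or soft, for each $k$ in a set of targets $J\subseteq V$.

A *district* is a maximal set of observed variables connected through shared latent parents. For $C\subseteq V$ put $\sigma(C)=C\cup\mathrm{pa}(C)$. Let $\mathcal D(A)$ be the set of districts $D$ with $A\subseteq\sigma(D)$.

**Definition 4 (Cut).** For $D\in\mathcal D(A)$, the set $\mathrm{cut}_D(A)$ consists of the hard targets $k\in D$ such that $A\ne\{k\}$ and no district $C$ of $D\setminus\{k\}$ has $A\subseteq\sigma(C)$. The set $A$ is *exposed* if it lies in the parent set of no selection variable and every $D\in\mathcal D(A)$ has a nonempty cut.

**Theorem 3 (Complete rules for single targets).** *A vector $t$ lies in $T_A$ if and only if it obeys three rules.*

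- *Invariance: $t_k=t_0$ whenever the district of $k$ is not in $\mathcal D(A)$.*
- *Agreement: $t_k=t_l$ whenever $k$ and $l$ belong to the same $\mathrm{cut}_D(A)$.*
- *Sum rule: if $A$ is exposed, then $t_0=\sum_{D\in\mathcal D(A)}(t_0-t_{k_D})$, where $k_D\in\mathrm{cut}_D(A)$.*

The sum rule says that the parts of an interaction removed by the individual interventions add up to the whole interaction. Any remainder is due to selection.

**Corollary 2 (Which direct links are detectable?).**

1. *Adding a selection variable with parent set $B\neq\varnothing$ changes the model if and only if $B$ is exposed in $\mathcal G$.*
2. *Suppose adding $i\to j$ preserves acyclicity and the district $D$ of $j$ contains a target. For a hard target $k\in D\setminus\{j\}$, let $D_k$ be the district of $j$ in $D\setminus\{k\}$, and put $A_k=\sigma(D_k)\cup\{i\}$. The edge changes the model if and only if one of the following holds in $\mathcal G$:*
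   - *$i\notin\sigma(D)$;*
   - *some such $k$ lies in $\mathrm{cut}_D(A_k)$, and either this cut has a second element or $A_k$ is exposed.*

These criteria apply whatever types of inducing nodes are present. When they fail, no statistical test can detect the link.

#### 3.3.2 Biological constraints versus other selection

For a given pair of graphs, Theorem 2 decides whether the timing of selection can be detected. The next result finds the designs that work for all graphs.

**Theorem 4 (Which designs always suffice?).** *Let $n\geq2$. Consider graphs whose selection variables have at least two parents, all observed, and a design whose replacements are all hard. The following are equivalent:*

1. *the target sets include $V$ and $V\setminus\{j\}$ for every $j$;*
2. *equivalent graphs without biological constraints always have the same directed edges on $V$;*
3. *no graph with a biological constraint is equivalent to a graph without one.*

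Under these designs, a biological constraint on $X_i$ and $X_j$ looks like a feedback loop between them. Acyclic causation, confounding and the other two kinds of selection cannot produce this pattern.

## 4 Algorithm

Let $\mathfrak G$ be a finite set of candidate graphs. Suppose arm $e$ supplies $N_e$ independent retained samples, and put $N=\sum_eN_e$.

**Algorithm 1.**

- **Step 1: Form the classes.** Compute the clusters of each candidate and group the candidates using Theorem 2.
- **Step 2: Fit each class.** Compute the supremum $\hat\ell$ of the log-likelihood over $\mathcal L(\mathcal G)$. The objective is concave.
- **Step 3: Select and report.** Return the class maximizing $\hat\ell-\frac12\dim\mathcal L(\mathcal G)\log N$. Report a graphical feature as present or absent if all members agree, and as undetermined otherwise.

**Theorem 5 (Soundness and completeness).** *Let $\mathcal G\in\mathfrak G$, and let the true $\theta\in\mathcal L(\mathcal G)$ avoid a certain finite union of proper subspaces. If $N\to\infty$ and each $N_e/N$ has a positive limit, then with probability tending to one Algorithm 1 returns exactly the candidates equivalent to $\mathcal G$.*

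A feature left undetermined thus differs between two graphs with identical models. The excluded subspaces play the role of unfaithful distributions.

## 5 Worked examples

**A Type II inducing node.** Put a latent confounder and a post-treatment selection variable on each of the pairs $\{1,3\}$ and $\{3,2\}$. Then $X_3$ has both a tail and an arrowhead on each side, so it is of Type II. With one hard arm per variable, Theorem 3 gives the following constraints on the conditional log odds ratio $t$ of $X_1$ and $X_2$.

| Added between $X_1$ and $X_2$ | Constraints |
|---|---|
| nothing | $t_1=t_2=t_3=0$ |
| direct selection | $t_1=t_2=t_3$ |
| the edge $1\to2$ | $t_2=0$ |
| both | none |

All four models differ. In contrast, take $1\to3\leftarrow2$ with one latent parent of all three variables. By Corollary 2, adding $1\to2$ leaves the model unchanged.

**Timing of selection.** For two variables and hard target sets $(\varnothing,\{1\},\{2\},\{1,2\})$, Definition 3 gives the following.

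| Structure | $T_{\{1,2\}}$ |
|---|---|
| $1\to2$ | multiples of $(1,1,0,0)$ |
| confounder, or pre-treatment selection | multiples of $(1,0,0,0)$ |
| post-treatment selection | multiples of $(1,1,1,1)$ |
| biological constraint | $\mathbb R^4$ |

Without the fourth arm, an edge, a confounder and post-treatment selection together imitate a biological constraint exactly. The double intervention separates them.

## 6 Conclusion and limitations

Under a QC window, causal models with latent confounders and selection are log-linear families. Their constraints, equivalence classes and predictions for new arms all follow by linear algebra from one list of clusters.

Sufficiency in Theorem 1 requires that every variable can take values that are never retained. If a variable has a known and fully observed range, our constraints remain valid but may be incomplete. We assume positivity on the window and do not use retention rates. Our construction may retain few units, and a known lower bound on retention can add inequalities. Finally, although comparing two graphs takes polynomial time, Algorithm 1 searches exhaustively. Efficient search and empirical evaluation remain to be done.

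## Appendix A. Proofs of main results

Let $\mathcal X_j$ be the projection of $\Omega$ onto coordinate $j$, and let $\mathcal X=\prod_j\mathcal X_j$. Potentials are regarded as functions on $\mathcal X$.

### A.1 Proof of Theorem 1: necessity

Fix an arm $e$ and $x\in\Omega$. For a mechanism $m$ of $j$, let $a_m$ indicate that $m$ returns $x_j$ when its observed inputs are taken from $x$. Then $X^e=x$ exactly when these indicators equal one for all assigned mechanisms. For a factor $s$, let $a_s=f_s(x_{\mathrm{pa}(s)},U_{\lambda(s)})$.

On the event $X^e=x$, we have $X_i^*=x_i$ for all $i\notin\mathrm{de}(I_e)$. The scope of $(s,Z)$ consists of ancestors of $s$ outside $Z$, so it is disjoint from $\mathrm{de}(I_e)$. Solving the original equations of $Z$ therefore expresses the test of $X^*$ as a function $a_{(s,Z)}$ of the scope and sources of $(s,Z)$. This function depends on the arm only through $Z$. For a biological constraint with $Z=\varnothing$, the two tests coincide. Hence
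$$P(X^e=x,\text{ retained})=\mathbb E\prod_{m\in F_e}a_m(x_{\sigma(m)},U_{\lambda(m)})=\prod_{K\in\mathcal K_e}\mathbb E\prod_{m\in K}a_m,$$
because distinct clusters of an arm read disjoint sources. Each expectation on the right depends only on $K$ and $x_{\sigma(K)}$, and is positive for $x\in\Omega$. Take $g_K$ to be its logarithm there, extended arbitrarily. ∎

### A.2 Proof of Theorem 1: sufficiency

We first express (1) through local acceptance probabilities, and then implement these by structural equations.

**Lemma 2.** *For any potentials $g$, there are finitely many independent uniform signs, each stored in one source, with the following property. There are functions $a_m$ with values in $(0,1)$, depending only on $x_{\sigma(m)}$ and the signs stored in $\lambda(m)$, and constants $\kappa_e>0$, such that*
$$\mathbb E\prod_{m\in F_e}a_m=\kappa_e\exp\sum_{K\in\mathcal K_e}g_K\qquad\text{on }\mathcal X,\text{ for every }e.\tag{2}$$
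*As $g$ ranges over a compact set, the signs and the $\kappa_e$ can be held fixed, with $a_m$ continuous in $g$.*

*Proof.* **Step 1: inversion over clusters.** Define recursively
$$h_K=g_K-\sum_{C\in\mathcal K,\ C\subsetneq K}h_C .$$
By induction, $h_K$ depends only on $x_{\sigma(K)}$. Every $C\in\mathcal K$ is connected, so if $C\subseteq F_e$ then $C$ lies in exactly one cluster of arm $e$. Therefore
$$\sum_{K\in\mathcal K_e}g_K=\sum_{C\in\mathcal K,\ C\subseteq F_e}h_C.\tag{3}$$

**Step 2: a term that appears only when all of $C$ is present.** Fix $C\in\mathcal K$ and put $k=|C|$. For a large integer $M$, expand
$$e^{h_C/M}-1=\sum_y c_y\chi_y,$$
where $\chi_y$ indicates $x_{\sigma(C)}=y$. Assign each coordinate of $\sigma(C)$ to one factor of $C$ whose scope contains it. This gives $\chi_y=\prod_{m\in C}\phi_{y,m}(x_{\sigma(m)})$ with $|\phi_{y,m}|\le1$. Choose one $M$, for all $C$ and all $g$ in the compact set, so that
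$$\sum_y|c_y|^{1/k}\le\tfrac12.\tag{4}$$
Write $c_y=\prod_{m\in C}c_{y,m}$ with $|c_{y,m}|=|c_y|^{1/k}$, giving the sign of $c_y$ to one fixed factor.

Take a spanning tree of $C$. For each tree edge $\tau$ and each $y$, store a new sign $\xi_{\tau,y}$ in a source shared by the two ends of $\tau$. For $m\in C$ define
$$b_m=\frac12\Big(1+\sum_yc_{y,m}\,\phi_{y,m}\prod_{\tau\ni m}\xi_{\tau,y}\Big)\in\big[\tfrac14,\tfrac34\big].$$
We claim that for every $B\subseteq C$,
$$\mathbb E\prod_{m\in B}2b_m=\begin{cases}e^{h_C/M},&B=C,\\ 1,&B\ne C.\end{cases}\tag{5}$$

To see this, expand the product. In each term, every $m\in B$ chooses either the constant $1$ or an index $y$. Regard the members of $C\setminus B$ as choosing the constant. The sign $\xi_{\tau,y}$ appears once for each end of $\tau$ that chose $y$. So the term has mean zero unless the two ends of every tree edge make the same choice. Since the tree is connected, either all choose the constant, or $B=C$ and all choose the same $y$. These terms equal $1$ and $c_y\chi_y$ respectively, which proves (5).

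**Step 3: multiplication.** For each $C\in\mathcal K$, make $M$ copies of Step 2 with independent signs. Let $a_m$ be the product of all the resulting $b_m$. By independence and (5),
$$\mathbb E\prod_{m\in F_e}a_m=\prod_{C\in\mathcal K}2^{-M|C\cap F_e|}\cdot\exp\sum_{C\in\mathcal K,\ C\subseteq F_e}h_C .$$
Together with (3), this is (2). Every $c_{y,m}$ is continuous in $g$, and hence so is every $a_m$. ∎

**The structural equations.** A selection variable does not have direct access to all the arguments of $a_{(s,Z)}$. We send them to it through pre-treatment values that lie outside the window.

Fix $\delta\in(0,1)$. Besides the signs, store the following independent variables in the private noise of the relevant mechanism or selection variable:

- a threshold $R_m$, uniform on $[0,1]$, for every factor $m$;
- a proposal $Y_m$, uniform on $\mathcal X_j$, for every mechanism $m$ of $j$;
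- a coin $W_j$ with $P(W_j=1)=\delta$, for the original mechanism of $j$.

A mechanism $m$ of $j$ *succeeds* if its observed inputs lie in their sets $\mathcal X_i$ and $R_m\le a_m$, where $a_m$ is evaluated at those inputs and $x_j=Y_m$. An original mechanism also requires $W_j=1$. On success the mechanism returns $Y_m$. On failure it returns a value outside $\mathcal X_j$.

For an original mechanism, the failure value is a *record*: an injective encoding, in $\mathbb N\setminus\mathcal X_j$, of its parents' values and the signs in $\lambda(j)$. Such an encoding exists because these inputs form a countable set.

The test $f_s$ decodes the records among its parents, then the records contained in those, and so on. It rejects malformed or inconsistent inputs. Let $Z'$ be the set of variables whose records it decodes. It then knows the signs in $\lambda(s)\cup\bigcup_{j\in Z'}\lambda(j)$ and the values of $(\mathrm{pa}(s)\cup\mathrm{pa}(Z'))\setminus Z'$. Set $m=s$ if $Z'=\varnothing$ and $s$ is not pre-treatment, and set $m=(s,Z')$ otherwise. The test accepts exactly when $m$ is a factor of some arm and $R_m\le a_m$.

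These equations respect $\mathcal G$, and none of them depends on the arm in which it is used.

**The resulting distributions.** Fix $e$ and $x\in\Omega$. The event $X^e=x$ requires $W_j=1$ for all $j\notin I_e$. Let $\pi_e(x)$ be the probability that $X^e=x$ and the unit is retained, conditional on these coin values. Then $p_e\propto\pi_e$.

Suppose in addition that $W_j=0$ for every $j\in I_e$, which has probability $(1-\delta)^{|I_e|}$. Before treatment, the original mechanism of every target fails, and failure propagates to all descendants. So on the event $X^e=x$, the value $X_j^*$ is a record for $j\in\mathrm{de}(I_e)$ and equals $x_j$ otherwise. Each test applied to $X^*$ therefore finds $Z'=\mathrm{an}(s)\cap\mathrm{de}(I_e)$.

For these coin values, the unit is thus retained with value $x$ exactly when the assigned mechanisms propose $x$ and $R_m\le a_m$ for all $m\in F_e$. The other coin values have total probability at most $n\delta$. By (2),
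$$\pi_e(x)=(1-\delta)^{|I_e|}\,\frac{\kappa_e}{|\mathcal X|}\exp\sum_{K\in\mathcal K_e}g_K(x_{\sigma(K)})+r_e(x),\qquad0\le r_e(x)\le n\delta.\tag{6}$$

**Removing the error.** Let $\bar\theta\in\mathcal L(\mathcal G)$ be the desired array, and let $\mathbb B$ be the closed unit ball around it in $\mathcal L(\mathcal G)$. Choose potentials $g(\theta)$ that represent $\theta$ and depend linearly on it. Apply Lemma 2 on the compact set $g(\mathbb B)$. Let $\Phi_\delta(\theta)$ be the array of centered log-probabilities of the model built from $g(\theta)$. This map has three properties.

1. It takes values in $\mathcal L(\mathcal G)$. Indeed, (6) gives positivity, so §A.1 applies.
2. It is continuous. Couple two models through the same sources. Their outcomes differ only if some threshold falls between the two versions of one of the finitely many values of some $a_m$.
3. It converges to the identity uniformly on $\mathbb B$ as $\delta\to0$. This follows from (6), whose main term is bounded away from zero on $\mathbb B$.

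For small $\delta$, the map $\theta\mapsto\bar\theta+\theta-\Phi_\delta(\theta)$ therefore sends $\mathbb B$ continuously into itself. By Brouwer's theorem it has a fixed point $\theta$. Then $\Phi_\delta(\theta)=\bar\theta$, so the desired family is realized exactly. ∎

### A.3 Proof of Proposition 1

**Part 1.** In each model of §A.2, the thresholds enter through finitely many comparisons. We may therefore take all sources to be finite, with positive probabilities. The distributions are then determined by these probabilities and by a finite table giving the outcome of every source configuration in every arm.

There are countably many tables. So for one of them, the map from source probabilities to $\mathcal L(\mathcal G)$ has an image of positive measure. By Sard's theorem, its derivative is surjective somewhere.

Fix structural equations with this table and add one state to each private noise. In that state, a mechanism of $j$ returns $x_j^0$, and a selection variable accepts. The map extends analytically to the interior of the enlarged product of simplices, and takes values in $\mathcal L(\mathcal G)$ by §A.1. Its derivative is surjective at interior points near the point just found. By analyticity, it is surjective on a dense subset of the interior.

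Choose a point of this subset that puts nearly all noise mass on the new states. In a neighborhood of it, retention exceeds $\eta$ in every arm and the map is open.

**Part 2.** When all selection is post-treatment, omit the coins. No test reads $X^*$, so
$$P(X^e=x,\text{ retained})=|\mathcal X|^{-1}\,\mathbb E\prod_{m\in F_e}a_m$$
holds exactly. Condition the fresh noise of each hard mechanism on success, which changes only the proportionality constants. Any remaining failure propagates along the assumed path to a selection variable, which rejects the unit.

**Part 3.** For necessity, repeat §A.1 with the private noises integrated out. The $a_m$ are now conditional densities and acceptance probabilities.

For sufficiency, extend each smooth $h_C$ to a smooth periodic function on a larger box. In Lemma 2, let the $\chi_y$ be the products of univariate sines and cosines. Every derivative of $e^{h_C/M}-1$ is $O(1/M)$. Integration by parts therefore bounds the coefficient at frequency $y$ by $O(M^{-1}(1+|y|)^{-q})$ for every $q$. Hence (4) holds for large $M$.

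There are now countably many signs, and absolute convergence justifies (5). Use the construction without coins, with $Y_m$ uniform on the interval $\mathcal X_j$. On failure, return a fixed translate of $Y_m$ lying outside that interval. ∎

### A.4 Proofs of Lemma 1, Theorem 2 and Corollary 1

The operator $\Delta_A$ annihilates every function that does not depend on some coordinate in $A$. So (1) implies
$$\Delta_A\theta(x)=\sum_{K:\,A\subseteq\sigma(K)}u_K\,\Delta_Ag_K(x)\in T_A\tag{7}$$
whenever all the evaluation points lie in $\Omega$.

**Lemma 1.** Necessity is (7). Conversely, Möbius inversion gives $\theta=\sum_{A\ne\varnothing}\Delta_A\theta$. Expand $\Delta_A\theta(x)$ in a basis of $T_A$ chosen from the $u_K$ with $A\subseteq\sigma(K)$. The coefficient of $u_K$ depends only on $x_A$, so it can be added to $g_K$. This gives (1), and Theorem 1 applies. ∎

**Theorem 2.** Conditions 2 and 3 are equivalent because $T_A\supseteq T_B$ whenever $A\subseteq B$.

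Assume condition 3, and write $u_K=\sum_{K'}\alpha_{K'}u_{K'}$ over clusters $K'$ of $\mathcal G'$ with $\sigma(K')\supseteq\sigma(K)$. The term $u_Kg_K$ is then reproduced by the potentials $\alpha_{K'}g_K$. Clusters with empty scope contribute only constants. Theorem 1 gives condition 1.

Assume condition 1, and let $A=\sigma(K)\neq\varnothing$. By Theorem 1, the array $\theta(x)=u_K\cdot 1\{x_A=x_A^1\}$ is realized by $\mathcal G$, and hence by $\mathcal G'$. Applying (7) to $\mathcal G'$ on the cube gives $u_K=\Delta_A\theta(x^1)\in T_A(\mathcal G')$.

Finally, a graph has at most $|\mathcal E|(n+2|S|)$ clusters. Condition 3 is therefore a polynomial number of rank tests on $0/1$ matrices of polynomial size. ∎

**Corollary 1.** Let $d\in\mathcal L(\mathcal G)$ be the difference of two arrays that agree outside arm $\star$. For $j\in A$, (7) gives $\Delta_Ad(x)\in T_{\{j\}}\cap\mathbb R\mathbf 1_\star$. If all these intersections are zero, then $d=0$.

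If instead $\mathbf 1_\star\in T_{\{j\}}$, then multiplying $p_\star$ alone by any positive function of $x_j$ preserves (1). By Theorem 1, every such family is realized. ∎

### A.5 Proofs of Theorem 3 and Corollary 2

**Theorem 3.** Each selection variable is a cluster on its own in every arm. The other clusters of the control arm are the districts.

Arm $k$ changes only the district $D$ containing $k$. A soft arm replaces it by one cluster with the same scope. A hard arm replaces it by the hard mechanism and the districts of $D\setminus\{k\}$. These new clusters occur only in arm $k$. For a district of $D\setminus\{k\}$, the reason is that it is adjacent to the original mechanism of $k$, which is present in every other arm.

Consequently $T_A$ is spanned by:

- $\mathbf 1$, if $A\subseteq\mathrm{pa}(s)$ for some $s$;
- $\mathbf 1-\sum_{k\in D\cap J}\mathbf 1_k$, for $D\in\mathcal D(A)$;
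- $\mathbf 1_k$, for $D\in\mathcal D(A)$ and $k\in(D\cap J)\setminus\mathrm{cut}_D(A)$.

The third kind makes its coordinates free. Let $\alpha$ and $\beta_D$ be the coefficients of the first two kinds, with $\alpha=0$ if the first is absent. The remaining coordinates are
$$t_0=\alpha+\sum_D\beta_D,\qquad t_k=t_0-\beta_D\ \ \text{for }k\in\mathrm{cut}_D(A),$$
and $t_k=t_0$ for targets whose district is not in $\mathcal D(A)$. This gives invariance and agreement.

If $A$ is exposed, then $\alpha=0$ and $\beta_D=t_0-t_{k_D}$ for all $D$, so the only further restriction is the sum rule. Otherwise, $\alpha$ or the coefficient of a district with empty cut can be used to give $t_0$ any value. There is then no further restriction. ∎

**Corollary 2.** Both additions can only enlarge the model, so we check condition 3 of Theorem 2 for the reverse inclusion.

A new selection variable contributes the vector $\mathbf 1$ with scope $B$. This vector satisfies invariance and agreement, and it violates the sum rule whenever that rule applies.

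A new edge keeps all clusters and adds $i$ to the scope of those containing an original or soft mechanism of $j$. If $i\notin\sigma(D)$, then $u_D$ violates invariance for $\sigma(D)\cup\{i\}$ at any target in $D$. If $i\in\sigma(D)$, only the scopes of the clusters $D_k$ can change. The model then grows exactly when $\mathbf 1_k\notin T_{A_k}$ for some $k$. By Theorem 3, this means that $k\in\mathrm{cut}_D(A_k)$ and $\mathbf 1_k$ violates agreement or the sum rule. That is the stated condition. ∎

### A.6 Proof of Theorem 4

**Condition 1 implies conditions 2 and 3.** Let arm $o$ target $V$, and let arm $o_j$ target $V\setminus\{j\}$. For $i\ne j$, write $i\rightsquigarrow j$ if some $t\in T_{\{i,j\}}$ has $t_{o_j}\ne t_o$. By Theorem 2, equivalent graphs have the same relation $\rightsquigarrow$. The relation holds exactly when some cluster whose scope contains $i$ and $j$ occurs in just one of these two arms.

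Suppose there is no biological constraint. Each post-treatment selection variable is its own cluster in both arms. Each hard mechanism is its own cluster, with a scope of size one. Pre-treatment factors have empty scope in $o$ and scope inside $\{j\}$ in $o_j$. The only remaining candidate is the cluster of the original mechanism of $j$ in $o_j$, whose scope is $\{j\}\cup\mathrm{pa}(j)$. Thus $i\rightsquigarrow j$ if and only if $i\to j$. This proves condition 2.

Now let $s$ be a biological constraint with distinct parents $i$ and $j$. In arm $o_j$, the cluster of $s$ has both in its scope, and it contains a factor $(s,Z)$ with $i\in Z$. If $j\notin Z$, this factor is absent from $o$. If $j\in Z$, it shares $\epsilon_j$ with the original mechanism of $j$, which is absent from $o$. In either case $i\rightsquigarrow j$, and by symmetry $j\rightsquigarrow i$. Without biological constraints this would contradict acyclicity, which proves condition 3.

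**Each of conditions 2 and 3 implies condition 1.** Let $\mathcal G_0$ have all edges $i\to j$ with $i<j$, one latent parent of all observed variables, and one post-treatment variable $s$ with parents $\{1,2\}$.

For a target set $I$, let $A_I$ be the smallest initial segment of $V$ containing $\{1,2\}\cup(V\setminus I)$. Let $\mathcal L^*$ be the log-linear space with one free potential on $A_I$ for each target set $I$ in the design, together with the univariate potentials of the hard mechanisms.

In $\mathcal G_0$, a nonempty set $V\setminus I$ is a cluster exactly in the arms with target set $I$. Its scope is $\{1,\dots,\max(V\setminus I)\}$. So every target set has its own potential on $A_I$, except for $V$ and $V\setminus\{1\}$. If at most one of these two occurs, the potential of $s$ supplies the missing one and can be cancelled in all other arms. In that case $\mathcal L(\mathcal G_0)=\mathcal L^*$.

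Let $\mathcal G_1$ be obtained by making $s$ a biological constraint. If $I\cap\{1,2\}=\varnothing$, the clusters are unchanged. Otherwise $s$, $(s,Z)$ and the mechanisms of $V\setminus I$ form a single cluster. It has scope $A_I$ and occurs exactly in the arms with target set $I$. Hence $\mathcal L(\mathcal G_1)=\mathcal L^*$ for every design.

Suppose condition 1 fails. Label the variables so that $V$ or $V\setminus\{1\}$ is missing. Then $\mathcal G_0$ and $\mathcal G_1$ are equivalent, so condition 3 fails.

For condition 2 there are two cases. If $V$ is missing, reverse $1\to2$ in $\mathcal G_0$. The sets $A_I$ are unaffected by exchanging the positions of $1$ and $2$ in the order, so the same argument again gives $\mathcal L^*$. If $V$ is present, label the variables so that $V\setminus\{2\}$ is missing. Every cluster containing the original mechanism of $2$ then contains that of another variable, whose scope includes $1$. Deleting $1\to2$ therefore changes no cluster's scope. In both cases, two equivalent graphs have different directed edges. ∎

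### A.7 Proof of Theorem 5

We use the usual consistency argument for BIC (Haughton, 1988). Exclude the proper subspaces $\mathcal L(\mathcal G)\cap\mathcal L(\mathcal G')$, for all candidates with $\mathcal L(\mathcal G)\not\subseteq\mathcal L(\mathcal G')$.

The model of such a candidate is closed among positive families and omits the truth. It is therefore at positive distance from the truth. By the law of large numbers and Pinsker's inequality, its log-likelihood falls short of the saturated maximum by order $N$.

Every other candidate's model contains $\mathcal M(\mathcal G)$, so its log-likelihood is within $O_P(1)$ of the saturated maximum. Unless the candidate is equivalent to $\mathcal G$, its dimension is larger and it pays an extra penalty of at least $\frac12\log N$. Since $\mathfrak G$ is finite, the class of $\mathcal G$ is selected with probability tending to one. ∎

## Appendix B. Related work

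**When only conditional independence is used.** Kocaoglu et al. (2019) treat soft interventions with latent confounders. Dai et al. (2025) treat pre-treatment selection, and our factors $(s,Z)$ come from eliminating the pre-treatment copy in their twin graph. Luo et al. (2025a,b) study post-treatment selection and biological constraints. Hou et al. (2026) identify a maximal ancestral graph from single-target interventions with $O(n^2)$ tests. Constraints such as the one in §2.2 lie outside these characterizations.

**When whole distributions are used.** Evans (2018) determines the equality constraints of discrete latent-variable models without selection, but not their inequalities. Carey et al. (2025) characterize equivalence under confounding and selection for the Observe&Do scheme, and give sufficient conditions for passive observation. They need no window. We require a window, or the condition in Proposition 1(2). In return we obtain the model itself, for every design and all three kinds of selection.

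**When a factorization is postulated.** Bravo-Hermsdorff et al. (2023) take an interventional factor model as an assumption and characterize prediction by products and ratios of densities. Theorem 1 shows that a model of this kind is the exact consequence of a causal graph under QC. Corollary 1 places no restriction on the form of the prediction.

**Origins of the proof techniques.** Lauritzen (1998) generated hierarchical models by selection in a single regime. The idea that local rejection lets hidden variables reproduce otherwise impossible correlations is the detection loophole of Pearle (1970). The signs along a spanning tree adapt the parity constructions of Shpitser and Pearl (2006) and the perturbation argument of Evans (2018). The interaction expansion is the classical one for Markov random fields (Besag, 1974). The steps added here are the exact, simultaneous realization of overlapping clusters across arms, and the use of rejected pre-treatment values to realize selection that acts before the intervention.
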